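# On Projective Translatability into Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient translations between argumentation semantics have so far been constructed, or ruled out, one pair at a time. We give an exact criterion for arbitrary source formalisms and ten target semantics. It concerns projective translations, which may add arguments and may produce an extension more than once. A formalism has such a polynomial-time translation into semi-stable semantics, or equally into stage semantics, iff its extensions can be verified in $\Sigma_2^P$ and one of them can always be found with a single round of witness queries to NP. Stage2 semantics is characterized in the same way by adaptive queries. Preferred semantics captures the formalisms that always have an extension, have verification in $\Sigma_2^P$, and have an NP test for containment in an extension. Under projective translations, stage semantics is thus as expressive as semi-stable semantics, and stage2 is strictly more expressive unless $\Theta_2^P=\Delta_2^P$.

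## 1. Introduction

A standard way to compare nonmonotonic formalisms is to ask whether one can be translated efficiently into the other (Gottlob, 1995; Janhunen, 1999). Dvořák and Woltran (2011) brought this method to the argumentation frameworks of Dung (1995). They compared seven semantics, giving individual constructions for the positive results and structural or complexity-theoretic obstacles for the negative ones. Semi-stable semantics came out on top. They left open whether stage semantics can simulate preferred and semi-stable semantics, and they asked about ideal, cf2 and resolution-based semantics and about generalized frameworks. Later work determined much of what can be expressed when efficiency is ignored (Dvořák & Spanring, 2017; Dunne, Dvořák, Linsbichler, & Woltran, 2015).

Behind these comparisons lies a more general question, which is the subject of this paper: given a semantics $\tau$, which formalisms can be evaluated by translating them efficiently and running a solver for $\tau$? We require that deleting the auxiliary arguments from the solver's extensions yields exactly the extensions of the source, and call such translations *projective*. This is the faithfulness of Dvořák and Woltran without the demand that each extension be obtained only once.

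We answer the question for ten target semantics. Apart from elementary conditions such as the existence of an extension, translatability depends only on the complexity of three problems for the source: verifying an extension, deciding containment in an extension, and finding one extension. The last problem yields distinctions that the usual complexity tables miss. Stage, semi-stable and stage2 semantics have the same complexity of acceptance and verification. Yet the first two are projectively equivalent, while the third is strictly stronger unless $\Theta_2^P=\Delta_2^P$.

The closest results of this kind come from logic programming. They capture classes of queries (Schlipf, 1995; Eiter, Gottlob, & Mannila, 1997) or NP search problems (Marek & Remmel, 2003). Our criteria for stable and grounded semantics are of this familiar type and are included for completeness. The main contribution concerns preferred, semi-stable, stage and stage2 semantics. Here a whole family of solutions must be reproduced by a semantics that cannot simply discard a wrong candidate. We use the connection between maximal solutions and witness oracles (Buss, Krajíček, & Takeuti, 1993; Chen & Toda, 1995; Janota & Marques-Silva, 2016), and credit individual gadgets where they occur.

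The paper proceeds as follows.

- Section 2 recalls the semantics. Section 3 defines projective translations and states the criterion (Theorem 1).
- Section 4 proves sufficiency. The translations need only logarithmic space, and between argumentation semantics they are embedding and monotone. For eight targets we also characterize weakly faithful translatability, allowing infinite, polynomial-time decidable collections of remainder sets.
- Section 5 proves necessity and derives the resulting hierarchy, with the exact complexity assumption behind each conditional separation.
- Section 6 discusses the results and their limits.

## 2. Argumentation Frameworks

**Definition 1.** An *argumentation framework* (AF) is a pair $F=(A_F,R_F)$, where $A_F$ is a finite non-empty set of arguments and $R_F\subseteq A_F\times A_F$ is the attack relation. A set $S\subseteq A_F$ attacks $b$ if one of its members does. It is *conflict-free* if it attacks none of its members, and it *defends* $a$ if it attacks all attackers of $a$. Its *range* $S^+$ consists of $S$ and the arguments attacked by $S$.

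**Definition 2.** A conflict-free set $S$ is

- *stable* ($stb$) if $S^+=A_F$;
- *admissible* ($adm$) if it defends its members;
- *complete* ($com$) if it consists of exactly the arguments it defends;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a maximal admissible, equivalently a maximal complete, set;
- *semi-stable* ($sem$) if it is admissible and has maximal range among admissible sets;
- *stage* ($stg$) if it has maximal range among conflict-free sets.

Maximality and minimality always refer to inclusion. The next three semantics are due to Baroni, Giacomin, and Guida (2005), Dvořák and Gaggl (2016), and Baroni, Dunne, and Giacomin (2011), respectively.

**Definition 3.** If $F$ is strongly connected, $cf2(F)$ consists of the maximal conflict-free sets, and $stg2(F)=stg(F)$. Otherwise, for $\tau\in\{cf2,stg2\}$, we have $S\in\tau(F)$ iff the following holds for each strongly connected component $C$: the set $S\cap C$ is a $\tau$-extension of the subframework on those arguments of $C$ that $S\setminus C$ does not attack. An empty subframework has the single extension $\emptyset$.

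A *resolution* of $F$ deletes one direction of each mutual attack between distinct arguments. The set $grd^*(F)$ consists of the minimal sets among the grounded extensions of the resolutions.

All of these semantics except $stb$ always yield an extension.

*Example 1.* Let $a$ attack $b$, let $b$ attack $c$, and let $c$ attack itself. The only semi-stable or stage2 extension is $\{a\}$, but $\{b\}$ is a stage extension too. Stage semantics may thus reject even an unattacked argument, which makes it difficult to enforce constraints.

As usual, $\Delta_2^P=\mathrm{P}^{\mathrm{NP}}$, and $\Theta_2^P$ is its subclass with logarithmically many oracle calls.

## 3. Properties for Translations

**Definition 4.** A *formalism* $\sigma$ assigns to each instance $F$ a family $\sigma(F)\subseteq 2^{A_F}$ of extensions. Instances are strings of a format recognizable in logarithmic space, and the non-empty set $A_F$ of *atoms* is computable from $F$ in logarithmic space. The formalism is *total* if $\sigma(F)\ne\emptyset$ for all $F$, and *unique-status* if $|\sigma(F)|=1$ for all $F$. It is an *argumentation semantics* if its instances are the AFs, its extensions are conflict-free, and it commutes with renaming of arguments.

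A translation for $\sigma\Rightarrow\tau$ maps instances $F$ of $\sigma$ to instances $Tr(F)$ of $\tau$ with $A_F\subseteq A_{Tr(F)}$. Auxiliary arguments carry reserved names, which are renamed apart when translations are composed.

**Definition 5.** A translation $Tr$ for $\sigma\Rightarrow\tau$ is

- *efficient* if it is computable in logarithmic space;
- *projective* if $\sigma(F)=\{T\cap A_F\mid T\in\tau(Tr(F))\}$ for all $F$;
- *weakly faithful* if there is a fixed collection $\mathcal S$ of sets of reserved arguments, the *remainder sets*, such that $T\mapsto T\cap A_F$ is always a bijection from $\tau(Tr(F))\setminus\mathcal S$ onto $\sigma(F)$;
- *faithful* if this holds with $\mathcal S=\emptyset$.

A translation between AFs is *embedding* if $F$ is always an induced subgraph of $Tr(F)$. It is *monotone* if $F\subseteq F'$ implies $Tr(F)\subseteq Tr(F')$, where $\subseteq$ is the subgraph relation.

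Except for projectivity, these notions are those of Dvořák and Woltran (2011). We write $\sigma\preceq\tau$ if there is a polynomial-time projective translation for $\sigma\Rightarrow\tau$. This relation is transitive, and such translations preserve credulous and skeptical acceptance. We use the following problems.

- $\mathsf{Ver}_\sigma$: given $F$ and $E$, is $E\in\sigma(F)$?
- $\mathsf{Sub}_\sigma$: given $F$ and $S$, is $S$ contained in some $E\in\sigma(F)$? For singletons $S$ this is credulous acceptance, $\mathsf{Cred}_\sigma$.
- $\mathsf{Find}_\sigma$: given $F$, output some $E\in\sigma(F)$.

Every upper bound on $\mathsf{Find}_\sigma$ is understood to include totality. We write $\mathsf{Find}_\sigma\in\mathrm{FP}^{\mathrm{NP}}_{\|}[\mathrm{wit}]$ if there is a polynomial-time algorithm of the following form. It computes a list of Boolean circuits from $F$. For each circuit it receives a satisfying assignment, or "no" if none exists. It then outputs an extension, whichever satisfying assignments it was given.

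| Target $\tau$ | Condition on the source $\sigma$ |
|---|---|
| $grd$ | $\sigma$ is unique-status and $\mathsf{Find}_\sigma\in\mathrm{FP}$ |
| $stb$ | $\mathsf{Ver}_\sigma\in\mathrm{NP}$ |
| $adm$ | $\mathsf{Ver}_\sigma\in\mathrm{NP}$ and $\emptyset\in\sigma(F)$ for all $F$ |
| $com$ | $\mathsf{Ver}_\sigma\in\mathrm{NP}$ and $\sigma(F)$ always has a least element, computable in polynomial time |
| $cf2$, $grd^*$ | $\mathsf{Ver}_\sigma\in\mathrm{NP}$ and $\mathsf{Find}_\sigma\in\mathrm{FP}$ |
| $prf$ | $\mathsf{Ver}_\sigma\in\Sigma_2^P$, $\mathsf{Sub}_\sigma\in\mathrm{NP}$, and $\sigma$ is total |
| $sem$, $stg$ | $\mathsf{Ver}_\sigma\in\Sigma_2^P$ and $\mathsf{Find}_\sigma\in\mathrm{FP}^{\mathrm{NP}}_{\Vert}[\mathrm{wit}]$ |
| $stg2$ | $\mathsf{Ver}_\sigma\in\Sigma_2^P$ and $\mathsf{Find}_\sigma\in\mathrm{FP}^{\mathrm{NP}}$ |

Table 1: The formalisms captured by each semantics.

**Theorem 1.** *Let $\sigma$ be a formalism and $\tau$ one of the ten semantics in Table 1. The following are equivalent:*

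1. *$\sigma\preceq\tau$;*
2. *$\sigma$ satisfies the condition for $\tau$;*
3. *there is an efficient projective translation for $\sigma\Rightarrow\tau$.*

*If $\sigma$ is an argumentation semantics, the translation in (3) can be chosen embedding and monotone.*

The implication (3)⇒(1) is trivial. Section 4 proves (2)⇒(3), and Section 5 proves (1)⇒(2).

## 4. Translations

Fix a source $\sigma$. If it is an argumentation semantics, put $n=|A_F|$. Since $\sigma$ commutes with renaming, we may assume that all algorithms see only the adjacency matrix of $F$, with the arguments in lexicographic order. For other sources, put $n=|F|+|A_F|$ and $R_F=\emptyset$. Sets of atoms are coded by characteristic vectors.

When $\mathsf{Ver}_\sigma\in\Sigma_2^P$, we fix a polynomial-time predicate $W$ with
$$E\in\sigma(F)\iff\exists w\,\forall z\;W(F,E,w,z),$$
where the lengths of $w$ and $z$ are polynomials in $n$. A string $z$ that falsifies $W$ *refutes* the candidate $(E,w)$. When $\mathsf{Ver}_\sigma\in\mathrm{NP}$, the parameter $z$ is absent.

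### 4.1 Circuits and Clauses

Our circuits consist of named NOR gates of arbitrary fan-in: a gate is true iff none of its predecessors is true. We use blocks $X_0,\dots,X_q$ of $p\ge1$ input variables each, where $p=p(n)$ and $q=q(n)$ are non-decreasing polynomials. The names of these variables do not depend on $F$. The value of block $X_k$ is written $x_k$.

**Lemma 1.** *Let $f_k$, for $k\le q$, be computable in polynomial time from $F$, $k$ and the blocks, with a truth value or a subset of $A_F$ as its result. From $F$ and $k$ one can construct, in logarithmic space, a circuit for $f_k$ with one output gate, or with one for each atom. It reads only the blocks supplied to $f_k$. For an argumentation semantics, $F\subseteq F'$ implies that the circuit for $F$ is a subgraph of that for $F'$, with the names of output gates preserved.*

*Proof.* Apart from the last sentence, this is the standard logspace-uniform simulation of polynomial time by circuits, with $F$ hard-wired.

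For the last sentence we compute the adjacency matrix inside the circuit. Let $g(a,1)$ be true and $g(a,i+1)=\bigvee_{b<a}g(b,i)$ for $i\le n$. Then $g(a,i)$ says that $a$ has position at least $i$. For $i,j,m\le n$ define
$$\begin{aligned}
pos(a,i)&=g(a,i)\wedge\neg g(a,i+1),\\
e(i,j)&=\textstyle\bigvee_{(a,b)\in R_F}\big(pos(a,i)\wedge pos(b,j)\big),\\
size(m)&=\textstyle\big(\bigvee_a g(a,m)\big)\wedge\neg\bigvee_a g(a,m+1).
\end{aligned}$$
For each $m\le n$ with $k\le q(m)$, include the standard circuit for AFs with $m$ arguments. It reads the $e(i,j)$ with $i,j\le m$ and the first $p(m)$ variables of the relevant blocks. Bit $i$ of the result is the disjunction, over those $m$ for which this bit exists, of $size(m)$ conjoined with bit $i$ of the $m$-th circuit. For a set-valued function, the output for $a$ is $\bigvee_i(pos(a,i)\wedge\text{bit }i)$.

Enlarging $F$ only adds new nodes and adds inputs to disjunctions. This remains so when each connective is replaced by NOR gates. □

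For a circuit $C$, let $\mathrm{def}(C)$ be its Tseitin clauses. A gate $g$ with predecessors $h_1,\dots,h_r$ contributes $g\vee h_1\vee\dots\vee h_r$ and all $\neg g\vee\neg h_i$. Every input assignment has exactly one extension to the gates that satisfies $\mathrm{def}(C)$. We name these clauses after their gates and wires, so enlarging $C$ only adds clauses and adds literals to clauses. Different circuits get disjoint gates.

All frameworks below are assembled from these objects by rules that can be applied in logarithmic space, respect inclusion, and add no attacks inside $A_F$. Thus **every translation in this section is efficient, and is embedding and monotone when $\sigma$ is an argumentation semantics.** It remains to determine the extensions.

### 4.2 Translations into Stage and Related Semantics

Let $V$ be a set of variables, $\Gamma$ a set of clauses over $V$, and $D$ a circuit with inputs in $V$ and output gates $o_a$ for $a\in A_F$. For an assignment $\alpha$ to $V$, let $out(\alpha)$ be the set of atoms whose output gate is true. We assume that $out(\alpha)$ is always conflict-free with respect to $R_F$. In applications we ensure this by replacing any other output with $\emptyset$.

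**Translation 1.** The arguments of $G_1(V,\Gamma,D)$ are the literals over $V$, the clauses in $\Gamma$, the gates of $D$, the atoms $a\in A_F$, and a guard $\hat a$ for each atom. The attacks are

- those in $R_F$;
- $(v,\neg v)$ and $(\neg v,v)$ for $v\in V$;
- $(c,c)$ and $(\ell,c)$ for each $c\in\Gamma$ and each literal $\ell\in c$;
- the wires of $D$, with each input represented by its positive literal;
- $(o_a,\hat a)$ and $(\hat a,a)$ for $a\in A_F$.

The literal and clause arguments go back to Dimopoulos and Torres (1996). We make no attempt to enforce the clauses: satisfying a clause merely enlarges the range. The circuit $D$ then inspects the assignment and decides what to output.

Let $S(\alpha)$ consist of the true literals, the true gates, the atoms in $out(\alpha)$, and the guards of all other atoms. Call $\alpha$ *optimal* if the set of clauses it satisfies is maximal.

**Lemma 2.** *We have $stg(G_1)=sem(G_1)=\{S(\alpha)\mid\alpha\text{ optimal}\}$ and $stb(G_1)=\{S(\alpha)\mid\alpha\models\Gamma\}$.*

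*Proof.* The set $S(\alpha)$ is conflict-free, and its range misses exactly the clauses falsified by $\alpha$. These attack only themselves, so $S(\alpha)$ is admissible.

A conflict-free set $T$ contains no clause, and its literals extend to an assignment $\alpha$. Then $T^+\subseteq S(\alpha)^+$. Hence, among conflict-free sets and among admissible sets alike, the maximal ranges are the sets $S(\alpha)^+$ with $\alpha$ optimal.

It remains to show that a conflict-free $T$ whose range contains all non-clause arguments equals some $S(\alpha)$. Such a $T$ contains one literal of each pair, which defines $\alpha$. A gate, guard or atom belongs to $T$ iff $T$ does not attack it. By induction along $D$, the gates and guards in $T$ are those in $S(\alpha)$. Atoms outside $out(\alpha)$ are attacked by their guards. An atom in $out(\alpha)$ then has no attacker in $T$, since $out(\alpha)$ is conflict-free. Thus $T=S(\alpha)$. □

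Stage2 semantics allows several such maximizations in succession. Suppose $V$ is partitioned into non-empty sets $V_0,\dots,V_q$ and $\Gamma$ into $\Gamma_1,\dots,\Gamma_q$, where $\Gamma_k$ uses only variables from $V_0\cup\dots\cup V_k$.

**Translation 2.** The AF $G_2$ extends $G_1(V,\Gamma,D)$ by self-attacking arguments $h_1,\dots,h_q$. Each $h_k$ attacks, and is attacked by, every literal over $V_k$ and every clause in $\Gamma_k$.

The argument $h_k$ turns the $k$-th group into one strongly connected component. Call $\alpha$ *stepwise optimal* if, for each $k\geq1$, no change of $\alpha$ on $V_k$ properly enlarges the set of satisfied clauses of $\Gamma_k$.

**Lemma 3.** *We have $stg2(G_2)=\{S(\alpha)\mid\alpha\text{ stepwise optimal}\}$. If $\Gamma=\emptyset$, then $cf2(G_1)$ and $grd^*(G_1)$ both consist of all sets $S(\alpha)$.*

*Proof.* We evaluate the components of $G_2$ in topological order. Each pair of literals over $V_0$ contributes either of its members.

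Next comes, for $k=1,\dots,q$, the component of $h_k$. The arguments removed from it are the clauses satisfied by earlier literals. The rest is still strongly connected through $h_k$, so stage semantics applies. Its conflict-free sets are the consistent sets of literals over $V_k$, and assigning a further variable enlarges the range. The range of a total assignment consists of all these literals, $h_k$, and the remaining clauses it satisfies. This gives stepwise optimality.

Gates and guards are singleton components and are accepted iff they are not attacked by an accepted argument. Finally, by induction over the components of $F$, the atoms removed from each are exactly those outside $out(\alpha)$. The remaining atoms have no attacks among them and are all accepted.

For $cf2(G_1)$ with $\Gamma=\emptyset$, the same argument applies without the components of the $h_k$. A resolution of this framework leaves one literal of each pair unattacked and thereby selects an assignment $\alpha$. Its grounded extension is $S(\alpha)$, however the mutual attacks of $F$ are resolved. All assignments arise, and the sets $S(\alpha)$ are pairwise incomparable. This proves the claim for $grd^*$. □

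Maximization can serve as a witness oracle. If a group of clauses is satisfiable, an assignment that is maximal for this group satisfies all of it. If it is not, the output circuit can see the failure.

**Definition 6.** A *query program* consists of predicates $Q_k(F;x_0,\dots,x_k)$ for $1\le k\le q$ and a conflict-free output $O(F;x_0,\dots,x_q)\subseteq A_F$, all computable in polynomial time uniformly in $k$. It is *parallel* if $Q_k$ reads only the blocks $x_0$ and $x_k$. A *run* is a tuple $(x_0,\dots,x_q)$ such that, for each $k$,
$$\exists y\;Q_k(F;x_0,\dots,x_{k-1},y)\quad\text{implies}\quad Q_k(F;x_0,\dots,x_k).$$

**Lemma 4.** *For each query program there is a translation such that, under $stg2$,*

1. *every extension $T$ encodes a run whose output is $T\cap A_F$;*
2. *every value of $x_0$ occurs in some extension.*

*For a parallel program there is such a translation for $stg$ and $sem$.*

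*Proof.* By Lemma 1, take circuits $C_k$ for $Q_k$, with output gates $g_k$, and a circuit $D$ for $O$. Let $V_0=X_0$, let $V_k$ consist of $X_k$ and the gates of $C_k$, and let $\Gamma_k=\mathrm{def}(C_k)\cup\{g_k\}$. Given the earlier blocks, some assignment to $V_k$ satisfies $\Gamma_k$ iff $Q_k$ has a solution.

For $stg2$ use $G_2$. A stepwise optimal assignment satisfies $\Gamma_k$ whenever this is possible, so it encodes a run. Every $x_0$ can be extended step by step to such an assignment.

For a parallel program use $G_1$, adding both unit clauses $v$ and $\neg v$ for every $v\in X_0$. As in the hardness proofs of Dvořák and Woltran (2010), this makes assignments with different $x_0$ incomparable. Every assignment is dominated by an optimal one, which must have the same $x_0$. This proves (2). The variables of $V_k$, for $k\ge1$, occur in no clause outside $\Gamma_k$. If an optimal assignment violated $\Gamma_k$ although $Q_k$ has a solution, changing it on $V_k$ would improve it. This proves (1). □

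A refuted candidate still gives rise to an extension of the target. We therefore replace it by a genuine extension of the source, just as a proof system maps an invalid proof to a fixed theorem (Cook & Reckhow, 1979). Here the replacement has to be computed by the target framework itself.

**Theorem 2.** *For $\tau\in\{sem,stg,stg2,cf2,grd^*,stb,adm\}$, the condition for $\tau$ yields a projective translation for $\sigma\Rightarrow\tau$.*

*Proof.* Let first $\tau\in\{sem,stg,stg2\}$, and let $M$ be the assumed algorithm for $\mathsf{Find}_\sigma$. We may suppose that $M$ asks circuit satisfiability queries and obeys its time bound on all answers. Define a query program as follows.

- The block $x_0$ codes a candidate $(E,w)$.
- $Q_1$ says that $x_1$ codes a refutation of $(E,w)$.
- $Q_{j+1}$, for $j\geq1$, says that $x_{j+1}$ satisfies the $j$-th query of $M$. It is false if there is no such query. In simulating $M$, we answer its $j$-th query positively, with witness $x_{j+1}$, if $Q_{j+1}$ holds, and negatively otherwise.
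- The output is $E$ if $Q_1$ fails, and the result of $M$ otherwise.

For $sem$ and $stg$ the queries of $M$ depend only on $F$, so the program is parallel.

In a run, all answers given to $M$ are correct, by induction on $j$. Hence its result lies in $\sigma(F)$. If $Q_1$ fails in a run, then $(E,w)$ has no refutation, so $E\in\sigma(F)$. Thus every run outputs an extension. Conversely, for $E\in\sigma(F)$ choose $w$ such that $(E,w)$ has no refutation. Every run starting with this candidate outputs $E$. Lemma 4 now gives a projective translation.

For $cf2$ and $grd^*$, use $G_1$ with $V=X_0$ and $\Gamma=\emptyset$. The output is $E$ if $W(F,E,w)$ holds, and otherwise the extension found in polynomial time. Apply Lemma 3.

For $stb$, let $C$ compute $W(F,E,w)$ at the gate $g$. Use $G_1$ with $\Gamma=\mathrm{def}(C)\cup\{g\}$ and output $E$. By Lemma 2, its stable extensions correspond bijectively to the accepted pairs $(E,w)$.

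For $adm$, follow this by the translation $Tr_4$ of Dvořák and Woltran (2011, Lemma 5). It is efficient, embedding and monotone, and the non-empty admissible sets of $Tr_4(G)$, as well as its non-empty complete sets, are exactly the stable extensions of $G$. The only further admissible set is $\emptyset$, which lies in $\sigma(F)$. □

*Example 2.* For $sem\Rightarrow stg$, a set $E$ is refuted if it is not admissible or if an admissible set of larger range is exhibited. The algorithm $M$ asks, for each $0\le i\le n$, for an admissible set whose range has at least $i$ elements. It returns the witness for the largest successful $i$.

### 4.3 Translations into Preferred Semantics

Under preferred semantics, an output cannot be withdrawn when an admissible set grows. We therefore build a framework in which choices are made in layers and the output only increases.

Let $V_1,\dots,V_q$ be disjoint sets of variables, where $V_k$ contains an output variable $o_{k,a}$ for each atom $a$. Let $\Gamma_1,\dots,\Gamma_q$ be disjoint sets of named clauses. Each $\Gamma_k$ is over $V_1\cup\dots\cup V_k$ and contains a tautology $v\vee\neg v$ for each of these variables. Let $D_0$ be a circuit without inputs and with output gates $o_{0,a}$.

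A *path* of length $j$, where $0\le j\le q$, is an assignment $\pi$ to $V_1\cup\dots\cup V_j$ that satisfies $\Gamma_1,\dots,\Gamma_j$. Let $out(\pi)$ contain the atoms $a$ for which some $o_{k,a}$ with $0\le k\le j$ is true. We assume that $out(\pi)$ is conflict-free for every path. Write $a\sim b$ if $(a,b)$ or $(b,a)$ lies in $R_F$.

**Translation 3.** The arguments of $G_3$ are all literals and clauses, the gates of $D_0$, the atoms, and their guards. The attacks are

- those in $R_F$, the wires of $D_0$, and the mutual attacks between complementary literals;
- $(c,c)$ and $(\ell,c)$ for each clause $c$ and each $\ell\in c$;
- $(c,\ell)$ for each $c\in\Gamma_k$ and each literal $\ell$ over $V_k$;
- $(\hat a,\hat a)$, $(\hat a,a)$ and $(o_{k,a},\hat a)$ for $k\ge0$;
- $(o_{k,a},b)$ and $(o_{k,a},o_{l,b})$ for $a\sim b$, $k\ge0$ and $l\ge1$.

The third group, modeled on $Tr_4$, ensures that a layer is either assigned entirely or left empty. The last group lets an output atom be defended while later layers are still undecided. Let $S(\pi)$ consist of the true gates of $D_0$, the literals made true by $\pi$, and $out(\pi)$.

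**Lemma 5.** *The complete extensions of $G_3$ are the sets $S(\pi)$ for paths $\pi$. The grounded extension belongs to the empty path, and the preferred extensions belong to the paths that cannot be prolonged.*

*Proof.* Fix a path $\pi$, and let $B$ be the set of gates and literals in $S(\pi)$. As $out(\pi)$ is conflict-free, so is $S(\pi)$.

We show that $B$ defends $S(\pi)$. The set $B$ attacks all false gates, all false literals, and all clauses of the assigned layers. This covers all attacks on $S(\pi)$ except those on atoms and those of the last group. So let $a\in out(\pi)$, with $o_{k,a}\in B$. This argument attacks $\hat a$, every $b\sim a$, and every $o_{l,b}$ with $b\sim a$ and $l\ge1$. For $b\sim a$ the gate $o_{0,b}$ is false, because $b\notin out(\pi)$, and is therefore attacked too. This covers the remaining attacks.

Thus $S(\pi)$ is admissible. An admissible set defends neither a self-attacking argument nor an argument that it attacks. A literal of an unassigned layer is attacked by the tautology on its own variable, which $S(\pi)$ does not attack. An atom outside $out(\pi)$ is not defended against its guard. Hence $S(\pi)$ is complete.

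Conversely, let $T$ be complete. The circuit $D_0$ is acyclic and is not attacked from outside, so $T$ contains exactly its true gates. If $T$ contains a literal over $V_k$, it must attack every clause of $\Gamma_k$, and so contains a literal of each. By the tautologies, it assigns all of $V_1\cup\dots\cup V_k$. Therefore the literals in $T$ form a path $\pi$. The guards give $T\cap A_F\subseteq out(\pi)$. Equality holds because $B$ defends $out(\pi)$, so $T=S(\pi)$.

Finally, $S(\pi)\subseteq S(\pi')$ iff $\pi'$ extends $\pi$. This gives the last two claims. □

**Theorem 3.** *For $\tau\in\{prf,com,grd\}$, the condition for $\tau$ yields a projective translation for $\sigma\Rightarrow\tau$.*

*Proof.* We specify layer $k$ by a polynomial-time condition on $x_1,\dots,x_k$ and an output set $E_k$ coded in $x_k$. Lemma 1 provides circuits for both. Let $V_k$ consist of $X_k$ and their gates. Let $\Gamma_k$ consist of their defining clauses, a unit clause asserting the condition, and the tautologies. Paths then correspond to sequences $x_1,\dots,x_j$ that satisfy the first $j$ conditions.

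For $prf$, let $D_0$ output $\emptyset$ and let $q=n+2$. A *certificate* for a set is an NP witness that it is contained in an extension. The conditions are:

- $x_1=(E_1,w,u_1)$, where $u_1$ is a certificate for $E_1$;
- $x_2=(E_2,z)$, where $E_2=E_1$ and $z$ refutes $(E_1,w)$;
- $x_k=(E_k,u_k)$ for $k\ge3$, where $E_k\supsetneq E_{k-1}$ and $u_k$ is a certificate for $E_k$.

The first two layers follow the idea of Dunne and Bench-Capon (2002) that a counterexample enlarges an admissible set. The later layers make a refuted candidate grow into a genuine extension.

A path of length $j\ge1$ outputs $E_j$. This set is contained in an extension, so it is conflict-free. Consider a path of length $j$ that cannot be prolonged. Totality gives $j\ge1$. If $j=1$, then $(E_1,w)$ has no refutation, so $E_1\in\sigma(F)$. If $j\ge2$, no proper superset of $E_j$ is contained in an extension. For $j<q$ this holds because the path cannot be prolonged, and for $j=q$ because $|E_q|\ge n\ge|A_F|$. Since $E_j$ is contained in an extension, it is itself an extension.

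Conversely, every $E\in\sigma(F)$ has a certificate and a $w$ such that $(E,w)$ has no refutation. These form a path of length one that cannot be prolonged and outputs $E$. By Lemma 5, the translation is projective.

For $com$, let $D_0$ compute the least extension $L$. Use one layer, with condition $W(F,E_1,w)$. The empty path outputs $L$, and the other paths output the sets $L\cup E_1=E_1$ with $E_1\in\sigma(F)$. For $grd$, use no layers and let $D_0$ compute the unique extension. □

### 4.4 Weakly Faithful Translations

If remainder sets are allowed, the same frameworks can produce each extension exactly once. We write $\mathsf{Ver}_\sigma\in\mathrm{U}\!\cdot\!\mathrm{coNP}$ if $W$ can be chosen so that each $E$ has at most one $w$ for which $(E,w)$ has no refutation. This class contains coNP. Its counterpart without $z$ is UP.

**Theorem 4.** *Allow any polynomial-time decidable collection of remainder sets, possibly infinite. An efficient weakly faithful translation for $\sigma\Rightarrow\tau$ exists*

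1. *for $\tau\in\{stb,adm,com,cf2,grd^*\}$ iff $\mathsf{Ver}_\sigma\in\mathrm{UP}$;*
2. *for $\tau\in\{sem,stg,stg2\}$ iff $\mathsf{Ver}_\sigma\in\mathrm{U}\!\cdot\!\mathrm{coNP}$.*

*Proof.* Given such a translation, $E\in\sigma(F)$ is witnessed by the unique $T\in\tau(Tr(F))\setminus\mathcal S$ with $T\cap A_F=E$. This witness can be checked in P in case (1) and in coNP in case (2); see Lemma 6 below.

For the converse, let $W$ reject whenever an unused bit of $x_0$ is non-zero. Each extension then has exactly one accepted, respectively irrefutable, code $x_0$. For $stb$, the translation of Theorem 2 is now faithful. Composing it with $Tr_4$ handles $adm$ and $com$, with $\mathcal S=\{\emptyset\}$.

In the other cases we give $D$ a marker gate $\bot$ and let $\mathcal S$ consist of all sets of reserved arguments that contain $\bot$. For $cf2$ and $grd^*$, output $E$ if $W$ accepts. Otherwise output $\emptyset$, and let $\bot$ be true exactly in this case.

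For (2), take the frameworks of Lemma 4 with the single query "$x_1$ refutes $x_0$". Their extensions are the sets $S(\alpha)$ for which $\alpha$ satisfies a maximal subset of $\Gamma_1$, given $x_0$. Call $\alpha$ *canonical* if $x_1$ is all zero, $\alpha$ satisfies $\mathrm{def}(C_1)$, and $g_1$ is false. Let $D$ output $E$ on canonical assignments. On all others it outputs $\emptyset$, and exactly there $\bot$ is true. This test is a NOR of the variables in $X_1$, of $g_1$, and of one gate per clause of $\mathrm{def}(C_1)$ expressing that the clause is false. Hence monotonicity is preserved.

If $x_0$ has a refutation, all its extensions satisfy $g_1$ and are remainder sets. If it has none, there is exactly one canonical assignment with this $x_0$. It satisfies all of $\Gamma_1$ except $g_1$, and is maximal because $\Gamma_1$ cannot be satisfied entirely. This gives the required bijection. □

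## 5. Negative Results

We first complete the proof of Theorem 1.

**Lemma 6.** *Each of the ten semantics satisfies its own condition in Table 1. Verification is in coNP for $prf$, $sem$, $stg$ and $stg2$, and in P for the others.*

*Proof.* For the seven semantics of Definition 2, the verification bounds are known (see Dvořák & Woltran, 2011, Table 1). The empty set is admissible, and the grounded extension is computable in polynomial time. A set is contained in a preferred extension iff it is contained in an admissible set, so $\mathsf{Sub}_{prf}\in\mathrm{NP}$. The algorithm of Example 2 finds a semi-stable extension. With conflict-free sets in place of admissible ones, it finds a stage extension.

The recursion for $cf2$ and $stg2$ has depth at most $|A_F|$, and its base cases are disjoint subframeworks. Verification thus reduces to polynomially many base tests, which are in P and coNP, respectively. Solving the base cases in topological order finds an extension in FP and $\mathrm{FP}^{\mathrm{NP}}$, respectively.

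For $grd^*$, Baroni, Dunne, and Giacomin (2011) prove that verification is in P. They also show that the extensions are generated by the following procedure. Accept the grounded extension and delete its range. Consider the initial strongly connected components that are irreflexive, symmetric, and acyclic as undirected graphs. If there are none, stop. Otherwise accept a stable extension of their union, delete its range, and repeat. Every maximal conflict-free set of such a union is stable, so $\mathsf{Find}_{grd^*}\in\mathrm{FP}$. □

*Proof of Theorem 1.* Theorems 2 and 3 give (2)⇒(3). For (1)⇒(2), by Lemma 6 it suffices to show that each condition passes from $\tau$ to $\sigma$. We verify $E$ by guessing $T$ with $T\cap A_F=E$ and verifying $T\in\tau(Tr(F))$. For $S\subseteq A_F$, the instances $(F,S)$ of $\mathsf{Sub}_\sigma$ and $(Tr(F),S)$ of $\mathsf{Sub}_\tau$ are equivalent. An extension of $F$ is found by projecting one of $Tr(F)$. Projection also preserves totality, uniqueness, the empty extension, and least elements. □

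For unique-status sources, the criterion reduces to the complexity of acceptance.

**Corollary 1.** *Let $\sigma$ be unique-status. Then*

- *$\sigma\preceq\tau$ for $\tau\in\{grd,com,cf2,grd^*\}$ iff $\mathsf{Cred}_\sigma\in\mathrm P$;*
- *$\sigma\preceq stb$ iff $\mathsf{Cred}_\sigma\in\mathrm{NP}\cap\mathrm{coNP}$;*
- *$\sigma\preceq prf$ iff $\mathsf{Cred}_\sigma\in\mathrm{NP}$;*
- *$\sigma\preceq\tau$ for $\tau\in\{sem,stg\}$ iff $\mathsf{Cred}_\sigma\in\Theta_2^P$;*
- *$\sigma\preceq stg2$ iff $\mathsf{Cred}_\sigma\in\Delta_2^P$.*

*Proof.* Computing the extension amounts to deciding $\mathsf{Cred}_\sigma$ for each atom, which gives the first and last items. If $\mathsf{Ver}_\sigma\in\mathrm{NP}$, guessing the extension certifies both acceptance and rejection. Conversely, such certificates for all atoms verify the extension. If $\mathsf{Cred}_\sigma\in\mathrm{NP}$, then $\mathsf{Sub}_\sigma\in\mathrm{NP}$ and $\mathsf{Ver}_\sigma\in\Delta_2^P$; the converse of the third item is immediate.

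Suppose $\mathsf{Cred}_\sigma\in\Theta_2^P$. The decision trees for all atoms contain polynomially many queries, and asking these in parallel determines the extension. Conversely, take a parallel witness algorithm. Binary search with an NP oracle determines the number $r$ of its satisfiable queries. One further NP query asks whether there are witnesses for $r$ queries which, with "no" for the others, make the algorithm output a set containing the given atom. □

We include ideal and eager semantics as further sources. Both are unique-status. Acceptance is coNP-hard and in $\Theta_2^P$ for ideal semantics (Dunne, 2009), and $\Pi_2^P$-complete for eager semantics (Dunne, Dvořák, & Woltran, 2013).

| $\sigma\backslash\tau$ | $grd$ | $adm$ | $com$ | $stb$ | $cf2,grd^*$ | $prf$ | $sem,stg$ | $stg2$ |
|---|---|---|---|---|---|---|---|---|
| $grd$ | ✓ | – | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| $adm$ | – | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
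| $com$ | – | – | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| $stb$ | – | – | – | ✓ | – | – | – | – |
| $cf2,grd^*$ | – | – | – | ✓ | ✓ | ✓ | ✓ | ✓ |
| $prf$ | – | – | – | NP=coNP | P=NP | ✓ | ✓ | ✓ |
| $sem,stg$ | – | – | – | NP=coNP | P=NP | NP=coNP | ✓ | ✓ |
| $stg2$ | – | – | – | NP=coNP | P=NP | NP=coNP | $\Theta_2^P=\Delta_2^P$ | ✓ |
| ideal | P=NP | – | P=NP | NP=coNP | P=NP | NP=coNP | ✓ | ✓ |
| eager | P=NP | – | P=NP | NP=coNP | P=NP | NP=coNP | $\Theta_2^P=\Sigma_2^P$ | $\Delta_2^P=\Sigma_2^P$ |

Table 2: Projective translatability.

**Theorem 5.** *In Table 2, $\sigma\preceq\tau$ holds at each ✓ and fails at each dash. At every other entry it holds iff the stated equality does.*

*Proof.* The last two rows, apart from their dashes, follow from Corollary 1.

The other positive entries follow from Theorem 1, Lemma 6 and three observations. First, $\mathsf{Ver}_\sigma\in\mathrm{NP}$ implies $\mathsf{Sub}_\sigma\in\mathrm{NP}$. Second, if $\sigma$ is total and $\mathsf{Sub}_\sigma\in\mathrm{NP}$, parallel witness queries find a set of maximum size that is contained in an extension, and this set is an extension. Third, witness queries can be answered in $\mathrm{FP}^{\mathrm{NP}}$.

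For the dashes, $stb$ is not total. On a single unattacked argument, only $adm$ has the empty extension. On two mutually attacking arguments, all ten semantics except $grd$ have several extensions, and only $grd$, $adm$ and $com$ have a least one.

For the conditional entries, note that every language is the acceptance problem of a unique-status formalism with one atom. By Corollary 1 and transitivity:

- $prf\preceq cf2$ implies $\mathrm{NP}\subseteq\mathrm P$;
- $prf\preceq stb$ implies $\mathrm{NP}\subseteq\mathrm{coNP}$;
- $sem\preceq prf$ implies $\mathrm{coNP}\subseteq\Theta_2^P\subseteq\mathrm{NP}$;
- $stg2\preceq sem$ implies $\Delta_2^P\subseteq\Theta_2^P$.

The positive entries transfer these implications to the remaining conditional entries.

Conversely, if $\mathrm P=\mathrm{NP}$, verification and search are polynomial for all four sources. If $\mathrm{NP}=\mathrm{coNP}$, their problems $\mathsf{Ver}$ and $\mathsf{Sub}$ lie in $\Sigma_2^P=\mathrm{NP}$. If $\Theta_2^P=\Delta_2^P$, every output bit of an $\mathrm{FP}^{\mathrm{NP}}$ algorithm for $\mathsf{Find}_{stg2}$ is computable in $\Theta_2^P$, so one round of queries suffices. In each case Theorem 1 applies. □

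The next result shows why Theorem 1 permits repetitions.

**Proposition 1.** *Unless $\Delta_2^P=\Sigma_2^P$, some formalism satisfies the condition for $prf$ but has no polynomial-time faithful translation into any of the ten semantics.*

*Proof.* For a formula $\exists X\forall Z\,\varphi$, take the atoms $X\cup\{d\}$. The extensions are $X\cup\{d\}$ and those subsets of $X$ that, read as assignments, satisfy $\forall Z\,\varphi$. This formalism is total, $\mathsf{Ver}$ is in coNP, and $\mathsf{Sub}$ is trivial. Deciding whether it has at least two extensions is $\Sigma_2^P$-hard, and faithful translations preserve the answer.

For each target this problem is in $\Delta_2^P$. This is clear when verification is in P. For $prf$, compute an extension $T$ and ask for an admissible set not contained in $T$. For $sem$ and $stg$, ask instead for an admissible, respectively conflict-free, set $T'\ne T$ whose range is not a proper subset of $T^+$. For $stg2$, apply the test for $stg$ to each base case met while computing one extension. Any different choice in a base case can be completed to another extension, and if there is no such choice, the extension is unique. □

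By Theorem 5, semi-stable semantics is not the most expressive total formalism on the second level, unless $\Theta_2^P=\Delta_2^P$. One may ask whether any formalism is. Recall that $\mathrm{TF}\Sigma_2^P$ consists of the total search problems with solutions of polynomial length that can be checked in coNP (Kleinberg, Korten, Mitropolsky, & Papadimitriou, 2021). A reduction between such problems maps instances forward and solutions back in polynomial time.

**Theorem 6.** *The total formalisms with verification in $\Sigma_2^P$ have a greatest element under $\preceq$ iff $\mathrm{TF}\Sigma_2^P$ has a complete problem.*

*Proof.* For each such formalism $\sigma$, finding a candidate $(E,w)$ that has no refutation is a problem $P_\sigma$ in $\mathrm{TF}\Sigma_2^P$. Conversely, the solutions of a problem in $\mathrm{TF}\Sigma_2^P$, padded to a fixed length and read as sets of bit positions, form such a formalism. Hence $P_\tau$ is complete if $\tau$ is greatest.

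Now let $P$ be complete. Define a formalism $\tau$ whose instances consist of an AF $G$, an instance $I$ of $P$, and a circuit $D$ whose outputs are labeled by atoms. Its extensions are the sets $D(T,y)$, where $T\in stg(G)$ and $y$ solves $I$. It is total and has verification in $\Sigma_2^P$.

To translate $\sigma$ into $\tau$, obtain $I$ from a reduction of $P_\sigma$ to $P$. Obtain $G$ from Lemma 4 with the single query "$x_1$ refutes $x_0=(E,w)$". Let $D$ output $E$ if this query fails in $T$, and otherwise the extension recovered from $y$. As in Theorem 2, the outputs are exactly the members of $\sigma(F)$. □

## 6. Conclusion

We have characterized the formalisms with efficient projective translations into each of ten argumentation semantics. Writing $\equiv$ for translatability in both directions, the total semantics among them are ordered as
$$grd,\ adm\ \preceq\ com\ \preceq\ cf2\equiv grd^*\ \preceq\ prf\ \preceq\ sem\equiv stg\ \preceq\ stg2.$$
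The last three steps are strict iff $\mathrm P\ne\mathrm{NP}$, $\mathrm{NP}\ne\mathrm{coNP}$ and $\Theta_2^P\ne\Delta_2^P$, respectively.

For a new formalism, a complexity analysis now replaces the search for gadgets. For example, the maximal members of any non-empty family with an NP membership test translate into preferred semantics. This covers every generalization of AFs in which admissibility is in NP and the empty set is admissible. For abstract dialectical frameworks, verification of admissible, complete and grounded interpretations is in $\Sigma_2^P$, and grounded acceptance is in coNP (Strass & Wallner, 2015). The grounded interpretation is therefore computable with parallel queries. With interpretations read as sets of literals, all three semantics translate into stage semantics of plain AFs.

The two translations into stage semantics left open by Dvořák and Woltran (2011) exist in projective form by Theorem 1. By Theorem 4, they also exist in weakly faithful form with an infinite collection of remainder sets. Our results do not decide these two cases for finite collections, and Proposition 1 shows that a criterion for faithful translations would need further conditions, unless $\Delta_2^P=\Sigma_2^P$. Our translations are also not claimed to be modular or to preserve treewidth. Criteria that respect such structural requirements, and a criterion with ideal semantics as the target, are natural next steps.
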